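# Remote State Estimation without Acknowledgments: Packet Length over Monotone Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor observes an unstable linear Gaussian process and sends one $B$-bit packet per slot over a finite-state Markov fading channel. It receives neither acknowledgments nor channel state information. The mean-square stability condition is known for real-valued packets, and we ask how many bits are needed. For monotone channels, which include i.i.d. dropouts, positively correlated two-state channels and slow birth–death fading, we prove that every stable scheme satisfies
$$B\ge B^*=\sum_{|\lambda_i|>1}\frac{\log|\lambda_i|}{r(2\log|\lambda_i|)}.$$
Here the $\lambda_i$ are the eigenvalues of the process, and $r$ is an explicit spectral function of the channel. The bound is attained up to an additive constant per distinct unstable eigenvalue modulus. If the share of each modulus in $B^*$ exceeds a channel constant, it is attained up to integer rounding and a term exponentially small in the shares. The same argument gives the long-packet anytime rate region of monotone channels without feedback. A counterexample shows that the bound can fail without monotonicity.

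## I. Introduction

### A. Motivation

Liu, Quevedo, Li, Johansson and Vucetic [1] proved that remote estimation with a smart sensor over a Markov fading channel is mean-square stable exactly when
$$\rho^2(\mathbf A)\rho(\mathbf{DM})<1. \tag{1}$$
Here $\mathbf A$ is the system matrix, $\mathbf M$ is the channel transition matrix, and $\mathbf D$ holds the drop probabilities. Their sensor needs no reverse link, because each packet contains its whole real-valued estimate. One reception therefore repairs all earlier losses.

The packets that determine $\mathbf D$, however, carry finitely many bits [1, Example 1]. The state of an unstable process soon outgrows any fixed number of bits, so one reception no longer repairs anything by itself. Without acknowledgments, the sensor also cannot tell what has been lost. It must protect all modes in advance against outages of all lengths. We ask how long its packets have to be.

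### B. Related Works

With **real-valued packets**, the stability condition is due to Schenato [2] for i.i.d. dropouts and to [1] for Markov fading. Only the largest eigenvalue modulus matters.

With **finite packets and an informed sensor**, the data-rate theorem [3] has been extended to random and Markov rates [4], [5]. In those models the encoder knows which bits have arrived.

For **finite packets without feedback**, Sahai and Mitter [6] related the estimation of a scalar unstable process to anytime communication, in which the error probability decays exponentially with the decoding delay. For one stream on a memoryless channel, the exponent is bounded by the argument of Pinsker [7], as generalized by Sahai [8]. Sukhavasi and Hassibi [9] constructed linear anytime codes and gave sufficient conditions for vector systems using one code for all modes.

Vector systems require different exponents for different modes. Sahai and Mitter [10] expressed this through the anytime rate region and gave inner and outer bounds built from single-stream capacities. To our knowledge, no matching multi-stream converse without feedback was available for packet erasure channels, even with i.i.d. dropouts. Multi-stream results such as [11] concern bounded bursts and fixed deadlines.

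Splitting each packet among messages of different priority is priority encoding transmission [12]. Its optimality for block codes [12], [13] rests on subset entropy inequalities of Han's type. Those converses do not apply directly here, since all delays matter at once and the losses have memory.

### C. Contributions

1. For monotone Markov channels, we prove $B\ge B^*$ for all sensors without channel information, including nonlinear, time-varying and randomized ones. This is the main result.
2. On every channel of our model, we attain $B^*$ up to the overheads in Corollary 1. The scheme combines ideas from [3], [9] and [12].
3. We determine the anytime rate region without feedback of monotone channels in the long-packet limit.
4. We give a non-monotone two-state channel on which a scheme that mixes the modes beats $B^*$ by a constant factor.

The converse has two new ingredients. One is a layered version of Pinsker's argument, which retains the entropy that slow modes occupy while fast modes are being decoded. The other is a Han-type inequality for exponentially tilted Markov channels.

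### D. Outline and Notations

Section II gives the model and Section III the results. Section IV develops the tools, Section V proves the results, and Section VI gives an example. Section VII concludes.

*Notations:* Logarithms have base 2. $\rho(\cdot)$ is the spectral radius. $H$, $\mathsf h$ and $I$ denote entropy, differential entropy and mutual information. A window $[s,s+T)$ is a set of $T$ consecutive slots. The letter $c$ denotes finite constants that may change from line to line.

## II. System Model

### A. Process Model and Smart Sensor

The process is
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t,\qquad \mathbf x_t\in\mathbb R^n .$$
The initial state and all noise vectors are independent zero-mean Gaussians. The noise covariances are $\mathbf W$ and $\mathbf V\succ0$.

**Assumption 1.** $(\mathbf A,\mathbf C)$ is observable, $(\mathbf A,\sqrt{\mathbf W})$ is controllable, and $\rho(\mathbf A)>1$.

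Let $a_1>\dots>a_L>0$ be the distinct positive values of $\log|\lambda|$ over the eigenvalues $\lambda$ of $\mathbf A$. Let $m_j$ count the eigenvalues with $\log|\lambda|=a_j$, with multiplicity, and put $R_j=m_ja_j$. The real spectral decomposition gives coordinates $\mathbf x^j_t=\boldsymbol\Pi_j\mathbf x_t\in\mathbb R^{m_j}$ satisfying
$$\mathbf x^j_{t+1}=\mathbf A_j\mathbf x^j_t+\boldsymbol\Pi_j\mathbf w_t,$$
where all eigenvalues of $\mathbf A_j$ have modulus $2^{a_j}$.

In slot $t$ the sensor sends a packet $Z_t\in\{0,1\}^B$. It may be any measurable function of $\mathbf y_0,\dots,\mathbf y_t$ and of independent randomness shared with the estimator. It does not depend on channel states or receptions.

### B. Wireless Channel

The channel state $h_t\in\{1,\dots,M\}$ is a Markov chain with row-stochastic transition matrix $\mathbf M=[p_{ij}]$. Given the states, packets are dropped independently, with probability $d_i$ in state $i$. Put $\mathbf D=\operatorname{diag}\{d_1,\dots,d_M\}$. We write $\gamma_t=1$ for a reception and $\gamma_t=0$ for a loss. The channel is independent of the process and of the shared randomness.

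**Assumption 2.** $\mathbf M$ is irreducible and aperiodic, and $0<\rho(\mathbf{DM})<1$.

The last condition says that receptions are possible and that outages of every length are possible. Both assumptions hold throughout.

**Definition 1 (Monotone channel).** The channel is monotone if its states can be ordered so that $d_1\ge\dots\ge d_M$ and
$$p_{ij}\,p_{i'j'}\ge p_{ij'}\,p_{i'j}\qquad\text{for all } i<i',\ j<j'.$$

This covers i.i.d. fading and every two-state channel with $p_{11}+p_{22}\ge1$. It also covers birth–death chains with ordered drop probabilities and $p_{ii}\ge1/2$.

### C. Remote Estimation and Stability Criteria

The estimate $\hat{\mathbf x}_t$ may depend on the packets received before slot $t$, the channel history and the shared randomness. Let $\varepsilon_t=\mathsf E|\mathbf x_t-\hat{\mathbf x}_t|^2$.

**Definition 2 (Stabilizing packet length).** An integer $B$ is stabilizing if some sensor and estimator achieve
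$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\varepsilon_t<\infty .$$
The least such $B$ is $B_{\min}$.

## III. Main Results

### A. Conditions on the Packet Length

For $\theta\ge0$ define
$$\Lambda(\theta)=-\log\rho\Big(\big(\mathbf D+2^{-\theta}(\mathbf I-\mathbf D)\big)\mathbf M\Big),\qquad \Lambda_\infty=-\log\rho(\mathbf{DM}).$$
Condition (1) reads $2a_1<\Lambda_\infty$. For $0<\alpha<\Lambda_\infty$ put
$$r(\alpha)=\max_{\theta>0}\frac{\Lambda(\theta)-\alpha}{\theta},$$
and let $\theta(\alpha)$ be the maximizer. Informally, the fraction of packets received in $T$ slots falls to $r(\alpha)$ with probability about $2^{-\alpha T}$.

Fix $b_0>0$ such that $3\theta\Lambda'(\theta)\le\Lambda(\theta)$ for all $\theta\ge b_0$. Lemma 1 shows that these quantities exist. They depend only on the channel. Under (1), set
$$B_j=\frac{R_j}{r(2a_j)},\qquad B^*=\sum_{j=1}^LB_j .$$

**Theorem 1.** If (1) fails, no packet length is stabilizing. If (1) holds, then:

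(i) On a monotone channel, every stabilizing $B$ satisfies $B\ge B^*$.

(ii) On every channel, $B$ is stabilizing if there are prime powers $q_1,\dots,q_L$ with
$$\log q_j>\max\{B_j,b_0\},\qquad \prod_jq_j\le2^B .$$
A deterministic scheme then achieves $\sup_t\varepsilon_t<\infty$.

(iii) On every channel, every stabilizing $B$ satisfies $B\ge(R_1+\dots+R_k)/r(2a_k)$ for $k=1,\dots,L$.

**Corollary 1.** Let (1) hold. The following bounds hold on every channel. On monotone channels they are complemented by $B_{\min}\ge\lceil B^*\rceil$.

(a) If $B_j\ge b_0$ for all $j$, then $B_{\min}\le\big\lceil B^*+c_0\sum_j2^{-0.475B_j}\big\rceil$, where $c_0$ is an absolute constant.

(b) Always $B_{\min}\le B^*+(b_0+1)L$.

(c) If $B^*\ge2$, then $B_{\min}\le B^*+c_1\sqrt{B^*\log B^*}$, where $c_1$ depends only on the channel.

On a fixed monotone channel, therefore, $B_{\min}/B^*\to1$ as $B^*\to\infty$, uniformly over processes of all dimensions.

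**Corollary 2 (One unstable modulus).** Let (1) hold, $L=1$ and $B>b_0$. On every channel, $B$ is stabilizing if $B>B^*$, and is not stabilizing if $B<B^*$.

**Remark 1.** Fix the channel and let $\delta=-\log(\rho^2(\mathbf A)\rho(\mathbf{DM}))$ decrease to zero. Since $\theta(2a_1)r(2a_1)\le\delta$, part (iii) gives $B_{\min}\ge a_1\theta(2a_1)/\delta$. Also $\theta(2a_1)\to\infty$, so $B_{\min}$ grows faster than $1/\delta$. With acknowledgments, a scalar process under i.i.d. dropouts needs only $\lambda^2(d+(1-d)4^{-B})<1$ [4], or about $\frac12\log(1/\delta)$ bits.

### B. The Anytime Rate Region

Consider $L$ streams of independent uniform bits. Stream $j$ has an arbitrary rate $R_j>0$ and supplies $\lfloor R_jt\rfloor$ bits to the sensor by slot $t$. Fix exponents $\Lambda_\infty>\alpha_1\ge\dots\ge\alpha_L>0$.

The rates are *achievable* if there are a causal code without feedback and a constant $c$ with the following property. For all $j,t,d$, the receiver at time $t$ correctly recovers all bits of stream $j$ that arrived before slot $t-d$, except with probability at most $c\,2^{-\alpha_jd}$.

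**Theorem 2.** On a monotone channel, achievable rates satisfy
$$\sum_{j=1}^L\frac{R_j}{r(\alpha_j)}\le B. \tag{2}$$
On every channel, the rates are achievable if there are prime powers with $\log q_j>\max\{R_j/r(\alpha_j),\theta(\alpha_j)\}$ and $\prod_jq_j\le2^B$.

The two conditions differ by a number of bits that is bounded independently of $B$. On a monotone channel, the region of normalized rates $R_j/B$ thus converges to the simplex given by (2) as $B\to\infty$.

### C. The Role of Monotonicity

**Proposition 1.** Let $d_1=1$, $d_2=0$ and $\mathbf M=\begin{bmatrix}1/4&3/4\\1&0\end{bmatrix}$. There are $a_1>a_2>0$ satisfying (1) and $\eta_0>0$ with the following property. For $\mathbf A=\operatorname{diag}\{2^{a_1}\mathbf I_k,2^{a_2}\mathbf I_k\}$, $\mathbf C=\mathbf W=\mathbf V=\mathbf I$ and all large $k$, we have $B_{\min}\le(1-\eta_0)B^*$.

*Proof.* See Appendix D.

## IV. Analysis of the Received Information

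### A. Tilted Channels

Put $\mathbf K_0=\mathbf{DM}$, $\mathbf K_1=(\mathbf I-\mathbf D)\mathbf M$ and $\mathbf T_\theta=\mathbf K_0+2^{-\theta}\mathbf K_1$. The matrix $\mathbf T_\theta$ has the same zero pattern as $\mathbf M$, so it is primitive. Let $\mathbf u_\theta,\mathbf v_\theta>0$ be its left and right Perron vectors, with $\mathbf u_\theta^\top\mathbf v_\theta=1$.

On a window $[s,s+T)$, identify a reception pattern with its set $\sigma$ of successful slots. Write $S$ for the random pattern and $Z_\sigma=(Z_t)_{t\in\sigma}$. Define the tilted law
$$Q_\theta(\sigma)=2^{T\Lambda(\theta)-\theta|\sigma|}\;\mathbf u_\theta^\top\mathbf K_{\gamma_s}\cdots\mathbf K_{\gamma_{s+T-1}}\mathbf v_\theta. \tag{3}$$
These laws are consistent across windows and stationary. We write $\mathsf E_\theta$ for averaging $S$ over $Q_\theta$, and $\mathsf E$ for the true law. Entropies inside such averages are evaluated for a fixed set $\sigma$. They do not depend on the channel law, because the sensor has no channel information.

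Let $\psi(\theta)=\Lambda(\theta)-\theta\Lambda'(\theta)$.

**Lemma 1.** The function $\Lambda$ is analytic, increasing and strictly concave. As $\theta\to\infty$, we have $\Lambda(\theta)\to\Lambda_\infty$ and $\theta\Lambda'(\theta)\to0$. The function $\psi$ increases strictly from $0$ to $\Lambda_\infty$, and
$$\psi(\theta(\alpha))=\alpha,\qquad r(\alpha)=\Lambda'(\theta(\alpha)),\qquad Q_\theta(\gamma_t=1)=\Lambda'(\theta).$$
On $[s,s+T)$, we also have $\mathsf E[2^{-\theta|S|}\mid h_s=i]\le c\,2^{-T\Lambda(\theta)}$.

**Lemma 2 (Change of measure).** Let $\beta>\psi(\theta)$. There are $s_0$, $c$ and $\delta_T\to0$ such that, for $s\ge s_0$ and every $[0,1]$-valued function $p$ of the pattern on $[s,s+T)$,
$$\mathsf E_\theta\,p(S)\le\delta_T+c\,2^{\beta T}\,\mathsf E\,p(S).$$

*Proofs.* See Appendix A.

**Lemma 3 (Entropy per received packet).** Let the channel be monotone, and let $\mathcal G$ be any side information such that $\mathcal G$ and the packets are jointly independent of the channel. On every window, $\mathsf E_\theta H(Z_S\mid\mathcal G)/\Lambda'(\theta)$ is nondecreasing in $\theta$.

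*Proof.* See Appendix B.

### B. A Layered Bound

Suppose that $Z_t$ is a function of a variable $\Omega$ and of variables $\xi^j_\tau$ with $1\le j\le L$ and $\tau\le t$. Suppose that these variables are jointly independent of the channel. We call $\xi^j$ layer $j$. Define the side information
$$\mathcal G^j_s=\big(\Omega,\ \ \xi^i_\tau\text{ for }i<j\text{ and all }\tau,\ \ \xi^i_\tau\text{ for all }i\text{ and }\tau<s\big).$$

In this subsection $s$, $\ell$ and $T$ are multiples of a fixed integer $n$. For a bounded function $f$ of $s$, put
$$\langle f\rangle=\liminf_{K\to\infty}\frac1K\sum_{k<K}f(kn).$$
This average is monotone, superadditive, and invariant under shifts of $s$.

**Proposition 2.** Let $\alpha_1\ge\dots\ge\alpha_L>0$ and $R_j>0$. Suppose that for each $j$ and each $\theta$ with $\psi(\theta)<\alpha_j$, there is an integer $\kappa\ge1$ such that, as $\ell\to\infty$,
$$\iota_j(\ell):=\Big\langle\mathsf E_\theta I\big(\xi^j_{[s,s+\ell)};Z_{S\cap[s,s+\kappa\ell)}\mid\mathcal G^j_s\big)\Big\rangle\ge R_j\ell-o(\ell). \tag{4}$$
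Then $\alpha_1<\Lambda_\infty$, and $R_1+\dots+R_k\le B\,r(\alpha_k)$ for all $k$. If the channel is monotone, (2) holds.

*Proof.* Fix a pattern $\sigma$ and write $F_j(s,T)=H(Z_{\sigma\cap[s,s+T)}\mid\mathcal G^j_s)$. For $T\ge\kappa\ell$,
$$F_j(s,T)=I\big(\xi^j_{[s,s+\ell)};Z_{\sigma\cap[s,s+T)}\mid\mathcal G^j_s\big)+H\big(Z_{\sigma\cap[s,s+T)}\mid\mathcal G^j_s,\xi^j_{[s,s+\ell)}\big).$$
In the first term, discard the packets from slot $s+\kappa\ell$ onward. Split the second term at slot $s+\ell$ by the chain rule. For the earlier packets, enlarge the conditioning to $\mathcal G^{j+1}_s$. For the later packets, enlarge it to $\mathcal G^j_{s+\ell}$, which by causality determines the earlier packets. This gives
$$F_j(s,T)\ge I\big(\xi^j_{[s,s+\ell)};Z_{\sigma\cap[s,s+\kappa\ell)}\mid\mathcal G^j_s\big)+F_{j+1}(s,\ell)+F_j(s+\ell,T-\ell).$$

Let $\Phi_j(\theta,T)=\langle\mathsf E_\theta F_j(s,T)\rangle$ and $\phi_j(\theta)=\liminf_T\Phi_j(\theta,T)/T$. Averaging yields
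$$\Phi_j(\theta,T)\ge\iota_j(\ell)+\Phi_{j+1}(\theta,\ell)+\Phi_j(\theta,T-\ell).$$
This can be iterated at least $T/\ell-\kappa$ times. Letting $T\to\infty$ gives $\phi_j(\theta)\ge(\iota_j(\ell)+\Phi_{j+1}(\theta,\ell))/\ell$. Letting $\ell\to\infty$ then gives
$$\phi_j(\theta)\ge R_j+\phi_{j+1}(\theta)\qquad\text{whenever }\psi(\theta)<\alpha_j. \tag{5}$$

All $\phi_j$ are nonnegative. Since a packet has $B$ bits, $\phi_1(\theta)\le B\Lambda'(\theta)$. Hence $R_1+\dots+R_k\le B\Lambda'(\theta)$ whenever $\psi(\theta)<\alpha_k$. If $\alpha_1\ge\Lambda_\infty$, this holds for $k=1$ and all $\theta$, which contradicts $\Lambda'\to0$. So $\alpha_1<\Lambda_\infty$, and letting $\theta\uparrow\theta(\alpha_k)$ proves the second claim.

For a monotone channel, take $\theta_j=(1-\epsilon)\theta(\alpha_j)$, so that $\theta_1\ge\dots\ge\theta_L$. Lemma 3 implies that each $\phi_j/\Lambda'$ is nondecreasing. Together with (5), this gives, for $j<L$,
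$$\frac{\phi_j(\theta_j)}{\Lambda'(\theta_j)}\ge\frac{R_j}{\Lambda'(\theta_j)}+\frac{\phi_{j+1}(\theta_j)}{\Lambda'(\theta_j)}\ge\frac{R_j}{\Lambda'(\theta_j)}+\frac{\phi_{j+1}(\theta_{j+1})}{\Lambda'(\theta_{j+1})}.$$
Also $\phi_L(\theta_L)\ge R_L$. Therefore $B\ge\sum_jR_j/\Lambda'(\theta_j)$, and letting $\epsilon\to0$ gives (2). ∎

### C. Channel and Source Codes

Divide time into frames of $N$ slots. At the start of frame $f$, the encoder takes a message $\mathbf m_f\in\mathbb F_q^k$. In slot $t$ it emits the vector
$$\sum_{f:\,fN\le t}\mathbf G_{t-fN}\,\mathbf m_f,$$
where the $\mathbf G_\tau$ are matrices over $\mathbb F_q$ of a fixed size. These are time-invariant linear codes as in [9].

Suppose that a pattern $\sigma$ on a window reveals a subset of the symbols emitted in that window, by a shift-invariant rule. Let $\nu(\sigma)$ be their number times $\log q$. Call a window of $d$ frames *ambiguous* if some input that is zero before the window and nonzero in its first frame makes all revealed symbols zero.

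**Lemma 4.** Let $0<\omega\le1$ and $k\log q\le RN$. Suppose that $\mathsf E[2^{-\omega\nu(S)}\mid h_s=i]\le c\,2^{-\Gamma T}$ for all windows $[s,s+T)$ and all $i$. For every $\alpha<\Gamma-\omega R$, there is a code for which a window of $d$ frames is ambiguous with probability at most $c\,2^{-\alpha Nd}$, from every initial channel state.

At time $fN$, let $\mathbf m_0,\dots,\mathbf m_{f-\Delta_f-1}$ be the longest prefix determined by the received linear equations. By linearity, the delay $\Delta_f\in\{0,\dots,f\}$ depends only on the channel. If $\Delta_f=d\ge1$, the last $d$ frames form an ambiguous window. Thus
$$\mathsf{Prob}[\Delta_f=d]\le c\,2^{-\alpha Nd}\qquad\text{for all } f,d. \tag{6}$$

**Lemma 5.** Consider a group of the blocks $\mathbf x^j$, possibly together with the block of eigenvalues on the unit circle. Let $R$ be the sum of its $R_j$, and let $a$ be its largest $a_j$. For $R'>R$ and all large $N$, the sensor can causally form messages $\mathbf m_f$, each with at most $2^{R'N}$ values, with the following property. If the delays depend only on the channel and satisfy (6) with $\alpha>2a$, then the group can be estimated with uniformly bounded mean-square error.

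*Proofs.* See Appendix C.

## V. Proof of the Main Results

### A. Proof of Theorem 1: Necessity

Assume $J<\infty$. We verify (4) with $\alpha_j=2a_j$. Proposition 2 then gives (1), part (i) and part (iii).

*Step 1: The layers.* Let $\boldsymbol\Pi$ stack $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_L$. For $t$ a multiple of $n$, consider
$$\boldsymbol\Pi\sum_{i=0}^{n-1}\mathbf A^{n-1-i}\mathbf w_{t+i}.$$
By controllability its covariance is positive definite. It therefore equals $\mathbf L\xi_t$, where $\mathbf L$ is invertible and lower triangular and $\xi_t$ is standard Gaussian. Split $\xi_t$ into blocks $\xi^j_t\in\mathbb R^{m_j}$, and set $\xi_t=0$ at all other times.

Let $\Omega$ consist of $\mathbf x_0$, the measurement noise, the shared randomness, and the residuals $\mathbf w_t-\mathsf E[\mathbf w_t\mid\xi]$. By joint Gaussianity, $\Omega$ is independent of $\xi$. The packet $Z_t$ is a function of $\Omega$ and $(\xi_\tau)_{\tau\le t}$.

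Since $\mathbf L$ is lower triangular, $\mathbf x^j_{s+\ell}$ is the sum of a $\mathcal G^j_s$-measurable vector and
$$\sum_{k=0}^{\ell/n-1}\mathbf A_j^{\ell-n(k+1)}\mathbf L_{jj}\,\xi^j_{s+kn}.$$
These terms are independent of each other and of $\mathcal G^j_s$. The first term alone, with $|\det\mathbf A_j|=2^{R_j}$, gives
$$\mathsf h(\mathbf x^j_{s+\ell}\mid\mathcal G^j_s)\ge R_j\ell-c. \tag{7}$$

*Step 2: Most tilted patterns give a moderate error.* Let $\psi(\theta)<\beta<\beta'<2a_j$. Choose an integer $\kappa$ with $\beta'\kappa<2a_j(\kappa-1)$, and put $T=\kappa\ell$. For a pattern $\sigma$ on $[s,s+T)$, let $e(\sigma)$ be the minimum mean-square error in estimating $\mathbf x^j_{s+T}$ from $(\mathcal G^j_s,Z_\sigma)$.

The side information $\mathcal G^j_s$ determines all packets before slot $s$. For each fixed channel realization, the actual estimate $\hat{\mathbf x}_{s+T}$ is therefore a function of $(\mathcal G^j_s,Z_\sigma)$. Hence $\mathsf E\,e(S)\le c\,\varepsilon_{s+T}$.

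Call $\sigma$ good if $e(\sigma)\le2^{\beta'T}$. Markov's inequality and Lemma 2 give, for $s\ge s_0$,
$$Q_\theta(S\text{ is not good})\le\delta_T+c\,2^{(\beta-\beta')T}\varepsilon_{s+T}. \tag{8}$$

*Step 3: Good patterns locate the earlier state.* Running the dynamics backward,
$$\mathbf x^j_{s+\ell}=\mathbf A_j^{-(T-\ell)}\mathbf x^j_{s+T}-\sum_{i=0}^{T-\ell-1}\mathbf A_j^{-i-1}\boldsymbol\Pi_j\mathbf w_{s+\ell+i}.$$
The sum has uniformly bounded second moment. By the choice of $\kappa$ and Gelfand's formula, $\|\mathbf A_j^{-(T-\ell)}\|^2\,2^{\beta'T}$ is bounded in $\ell$.

For good $\sigma$, we can thus estimate $\mathbf x^j_{s+\ell}$ from $(\mathcal G^j_s,Z_\sigma)$ with mean-square error at most $c$, uniformly in $s$ and $\ell$. The Gaussian maximum-entropy bound gives $\mathsf h(\mathbf x^j_{s+\ell}\mid\mathcal G^j_s,Z_\sigma)\le c$. By (7) and data processing,
$$I(\xi^j_{[s,s+\ell)};Z_\sigma\mid\mathcal G^j_s)\ge R_j\ell-c .$$

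For all other patterns the information is nonnegative. The upper Cesàro mean of $\varepsilon_{s+T}$ over multiples $s$ of $n$ is at most $nJ$. For large $\ell$, (8) therefore gives
$$\iota_j(\ell)\ge(R_j\ell-c)\big(1-\delta_T-c\,nJ\,2^{(\beta-\beta')T}\big)=R_j\ell-o(\ell).$$
This is (4). ∎

### B. Proof of Theorem 1: Sufficiency

We prove a slightly more general statement. Partition $\{1,\dots,L\}$ into groups. To a group with total rate $R$ and largest exponent $a$, assign a prime power $q$ with
$$b:=\log q>\max\{R/r(2a),\,b_0\}. \tag{9}$$
Then $B$ is stabilizing if the product of these prime powers is at most $2^B$. Part (ii) is the case of singleton groups.

Each packet carries one field symbol for each group. Attach the unit-circle block, if there is one, to any group. Estimate the stable block by zero.

Fix a group and let $\theta=\theta(2a)$. We first check that $\theta\le b$. This is clear if $\theta<b_0$. Otherwise
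$$3\theta\,r(2a)\le\Lambda(\theta)=2a+\theta\,r(2a),$$
so $\theta\le a/r(2a)\le R/r(2a)<b$.

Choose $R<R'<R''<b\,r(2a)$. For large $N$, the messages of Lemma 5 fit into $k=\lfloor R''N/b\rfloor$ field symbols. By Lemma 1, we can apply Lemma 4 with $\nu(\sigma)=b|\sigma|$, $\omega=\theta/b$ and $\Gamma=\Lambda(\theta)$. Since
$$\Lambda(\theta)-\theta R''/b>\Lambda(\theta)-\theta\,r(2a)=2a,$$
the bound (6) holds with some $\alpha>2a$. Lemma 5 completes the proof. ∎

### C. Proofs of the Corollaries

For Corollary 1(a), let $q_j$ be the least prime above $2^{B_j}$. By [15], the interval $[x-x^{0.525},x]$ contains a prime for all large $x$. Hence $\log q_j\le B_j+c_02^{-0.475B_j}$. For (b), take powers of two.

For (c), note that all $r(2a_j)$ lie in $[r(2a_1),1]$. If $2a_1\le\Lambda_\infty/2$, then $r(2a_1)\ge r(\Lambda_\infty/2)$. Otherwise $r(2a_1)\ge a_1/B^*\ge\Lambda_\infty/(4B^*)$.

For $0<\epsilon\le1$, group the indices by the interval $((1+\epsilon)^{-i-1},(1+\epsilon)^{-i}]$ that contains $r(2a_j)$. There are at most $c\,\epsilon^{-1}\log B^*$ groups. Using powers of two in (9) gives
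$$B_{\min}\le(1+\epsilon)B^*+c\,(b_0+1)\,\epsilon^{-1}\log B^*.$$
Take $\epsilon=\sqrt{(\log B^*)/B^*}$.

Corollary 2 follows from Theorem 1(iii), and from Theorem 1(ii) with $q_1=2^B$. ∎

### D. Proof of Theorem 2

Let $\xi^j_t$ be the bits of stream $j$ that arrive in slot $t$. Let $\Omega$ be the shared randomness, and take $n=1$. For $\psi(\theta)<\beta<\alpha_j$, choose $\kappa$ with $\beta\kappa<\alpha_j(\kappa-1)$.

For a pattern $\sigma$ on $[s,s+\kappa\ell)$, let $p(\sigma)$ be the least error probability in recovering $\xi^j_{[s,s+\ell)}$ from $(\mathcal G^j_s,Z_\sigma)$. Comparison with the actual decoder gives $\mathsf E\,p(S)\le c\,2^{-\alpha_j(\kappa-1)\ell}$. By Lemma 2, $\mathsf E_\theta p(S)\to0$ as $\ell\to\infty$, uniformly in $s\ge s_0$. Fano's inequality gives
$$I(\xi^j_{[s,s+\ell)};Z_\sigma\mid\mathcal G^j_s)\ge(R_j\ell-1)(1-p(\sigma))-1 .$$
So (4) holds, and Proposition 2 gives (2).

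For achievability, give each stream one symbol of $\mathbb F_{q_j}$ per packet. The bits that arrive in one frame form the message of the next frame, so the code rate tends to $R_j$ as $N\to\infty$. Apply Lemma 4 with $\omega=\theta(\alpha_j)/\log q_j$ and $\Gamma=\Lambda(\theta(\alpha_j))$. Since $\Gamma-\omega R_j>\alpha_j$, the bound (6) holds with exponent $\alpha_j$ for large $N$. Framing adds at most $2N$ slots of delay, which changes only the constant. ∎

## VI. Numerical Results

Take i.i.d. dropouts with probability $1/2$. Then $r(\alpha)$ is the root in $(0,1/2)$ of $1-H_2(r)=\alpha$, where $H_2$ is the binary entropy. We may take $b_0=4$.

Consider one fast mode with $a_1=(1-H_2(0.01))/2$ and 100 slow modes with $a_2=(1-H_2(0.25))/2$. Their moduli are about $1.375$ and $1.068$. Then $B_1\approx45.96$, $B_2\approx37.74$ and $B^*\approx83.70$.

| Condition | Type | Bits per packet |
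|---|---|---|
| Shannon capacity at least $R_1+R_2$ | necessary | 20 |
| Single-stream bounds, Theorem 1(iii) | necessary | 46 |
| Theorem 1(i) | necessary | **84** |
| Theorem 1(ii), with $q_1=2^{46}$ and $q_2=2^{38}$ | sufficient | **84** |
| One code for all modes, from (9) | sufficient | 990 |

Thus $B_{\min}=84$ exactly. The second and last rows correspond to the two kinds of single-stream bound in [10].

## VII. Conclusions

On a monotone Markov fading channel without feedback, an unstable eigenvalue $\lambda$ costs $\log|\lambda|/r(2\log|\lambda|)$ bits per packet. These costs add, up to the overheads in Corollary 1. Condition (1) is exactly the condition that all of them are finite.

Our bounds leave a gap when some shares $B_j$ are short, or when $B^*$ is at or just below an integer. The minimum length is also open for non-monotone channels with several moduli, and for sensors that observe the fading state but not the receptions.

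## Appendix A: Proofs of Lemmas 1 and 2

We have $\mathsf E[2^{-\theta|S|}\mid h_s=i]=[\mathbf T_\theta^T\mathbf 1]_i$. By the Perron–Frobenius theorem, this lies between positive multiples of $2^{-T\Lambda(\theta)}$. The expectation is log-convex in $\theta$, so $\Lambda$ is concave.

The Perron root is simple, so $\Lambda$ is analytic, and first-order perturbation gives
$$\Lambda'(\theta)=2^{\Lambda(\theta)-\theta}\,\mathbf u_\theta^\top\mathbf K_1\mathbf v_\theta=Q_\theta(\gamma_t=1)>0 .$$
Also $\Lambda(0)=0$, and $\Lambda(\theta)\to\Lambda_\infty<\infty$ by continuity of the spectral radius. A bounded nonconstant analytic function on $[0,\infty)$ is affine on no interval, so the concavity is strict.

Concavity gives $\theta\Lambda'(\theta)\le2(\Lambda(\theta)-\Lambda(\theta/2))\to0$. Since $\psi'=-\theta\Lambda''$, the function $\psi$ increases strictly from $0$ to $\Lambda_\infty$. The derivative of $(\Lambda(\theta)-\alpha)/\theta$ is $(\alpha-\psi(\theta))/\theta^2$, which identifies $\theta(\alpha)$ and $r(\alpha)$. This proves Lemma 1.

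Under $Q_\theta$, the receptions are the outputs of a stationary irreducible finite chain. It moves from $i$ to $j$ with output $\gamma$ with probability
$$2^{\Lambda(\theta)-\theta\gamma}[\mathbf K_\gamma]_{ij}[\mathbf v_\theta]_j/[\mathbf v_\theta]_i .$$
Choose $\epsilon>0$ with $\psi(\theta)+\theta\epsilon\le\beta$. By the ergodic theorem,
$$\delta_T:=Q_\theta\big(|S|<(\Lambda'(\theta)-\epsilon)T\big)\to0 .$$

The true probability of a pattern is $P_s(\sigma)=\boldsymbol\pi_s^\top\mathbf K_{\gamma_s}\cdots\mathbf K_{\gamma_{s+T-1}}\mathbf 1$, where $\boldsymbol\pi_s$ is the law of $h_s$. For some $s_0$, the entries of $\boldsymbol\pi_s$ are bounded away from zero over $s\ge s_0$. Comparison with (3) gives
$$Q_\theta(\sigma)\le c\,2^{T\Lambda(\theta)-\theta|\sigma|}P_s(\sigma).$$
When $|\sigma|\ge(\Lambda'(\theta)-\epsilon)T$, the right side is at most $c\,2^{\beta T}P_s(\sigma)$. This proves Lemma 2. ∎

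## Appendix B: Proof of Lemma 3

Let the window start at $s$, and put $g_t(\sigma)=H(Z_t\mid Z_{\sigma\cap[s,t)},\mathcal G)$. Conditioning reduces entropy, so $g_t$ is nonincreasing in $\sigma$. The chain rule and $Q_\theta(\gamma_t=1)=\Lambda'(\theta)$ give
$$\frac{\mathsf E_\theta H(Z_S\mid\mathcal G)}{\Lambda'(\theta)}=\sum_t\mathsf E_\theta[g_t(S)\mid\gamma_t=1].$$
It suffices to show that each term is nondecreasing in $\theta$.

We use the FKG inequality [14]. It states that if a probability measure $\mu$ on a finite distributive lattice satisfies $\mu(x\wedge y)\mu(x\vee y)\ge\mu(x)\mu(y)$, then any two nondecreasing functions have nonnegative covariance.

Extend the window by $K$ slots on each side. Order the sequences $(h_\tau,\gamma_\tau)$ on the extended window coordinatewise. Let $\mu_{\theta,K}$ be the probability measure proportional to
$$\mathbb 1\{\gamma_t=1\}\ \prod_\tau p_{h_\tau h_{\tau+1}}\ \prod_\tau d_{h_\tau}^{\,1-\gamma_\tau}(1-d_{h_\tau})^{\gamma_\tau}\,2^{-\theta\gamma_\tau}.$$
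Every factor satisfies the lattice inequality. For the transition factors, this is Definition 1. For the reception factors, it reads $d_i(1-d_{i'})\ge(1-d_i)d_{i'}$ for $i<i'$, which is $d_i\ge d_{i'}$. Factors of a single coordinate give equality. So $\mu_{\theta,K}$ satisfies the lattice inequality, and
$$\frac{\mathrm d}{\mathrm d\theta}\,\mathsf E_{\mu_{\theta,K}}[g_t]=-\ln2\ \operatorname{Cov}_{\mu_{\theta,K}}\Big(g_t,\sum_\tau\gamma_\tau\Big)\ge0 .$$

As $K\to\infty$, we have $2^{K\Lambda(\theta)}\mathbf T_\theta^K\to\mathbf v_\theta\mathbf u_\theta^\top$. The law of the receptions on the original window therefore converges to $Q_\theta(\,\cdot\mid\gamma_t=1)$. Monotonicity in $\theta$ passes to the limit. ∎

## Appendix C: Proofs of Lemmas 4 and 5

### A. Proof of Lemma 4

Draw all entries of the $\mathbf G_\tau$ independently and uniformly. By time invariance, it suffices to consider the window $[0,Nd)$. Fix an input with $\mathbf m_0\ne0$. Its output in slot $t$ is $\mathbf G_t\mathbf m_0$ plus a function of matrices with smaller index. All its output symbols are therefore independent and uniform.

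There are at most $2^{RNd}$ inputs. For a fixed pattern $\sigma$, the probability of ambiguity is thus at most
$$\min\{1,2^{RNd-\nu(\sigma)}\}\le2^{\omega(RNd-\nu(\sigma))}.$$
Averaging over the channel gives $c\,2^{-(\Gamma-\omega R)Nd}$. Consequently
$$\sum_i\sum_{d\ge1}2^{\alpha Nd}\,\mathsf{Prob}\big[[0,Nd)\text{ is ambiguous}\mid h_0=i,\ \text{code}\big]$$
has finite mean over the code. Any code for which it is finite has the required property. ∎

### B. Proof of Lemma 5

We use an adaptive quantizer and a higher-moment Lyapunov function, following the idea of Nair and Evans [3]. Norms here are maximum norms.

Treat one block, of dimension $m$, with matrix $\mathbf A_j$ and exponent $a_j\ge0$. Let $\boldsymbol\zeta_f$ be the local Kalman estimate of $\mathbf x^j_{fN}$. Put $\mathbf F=\mathbf A_j^N$ and $\mu=\max\{1,\|\mathbf F\|\}$. The local error covariance is bounded, so $\mathbf n_f=\boldsymbol\zeta_{f+1}-\mathbf F\boldsymbol\zeta_f$ is zero-mean Gaussian with covariance bounded in $f$.

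Fix $p>2$, and define $G$, $\chi$ and $K$ by
$$G^{p-2}=4(2\mu)^p,\qquad\chi=4G^2,\qquad K=\lceil4\mu\chi^{1/p}\rceil .$$
Start with $\bar{\boldsymbol\zeta}_0=0$ and range $l_0=1$. Write $\mathbf e_f=\boldsymbol\zeta_f-\bar{\boldsymbol\zeta}_f$.

- If $\|\mathbf e_f\|\le l_f$, split $[-l_f,l_f]^m$ into $K^m$ equal cubes and send the index of the cube containing $\mathbf e_f$. With $\mathbf c_f$ its center, set $\bar{\boldsymbol\zeta}_{f+1}=\mathbf F(\bar{\boldsymbol\zeta}_f+\mathbf c_f)$ and $l_{f+1}=\max\{1,l_f/2\}$.
- Otherwise, send an overflow symbol. Set $\bar{\boldsymbol\zeta}_{f+1}=\mathbf F\bar{\boldsymbol\zeta}_f$ and $l_{f+1}=Gl_f$.

Let $U_f=\chi\|\mathbf e_f\|^p/l_f^{p-2}$ and $V_f=l_f^2+U_f$. Then $V_f\ge\|\mathbf e_f\|^2$. In the first case $\|\mathbf e_{f+1}\|\le\mu l_f/K+\|\mathbf n_f\|$, so
$$l_{f+1}^2\le1+l_f^2/4,\qquad U_{f+1}\le l_f^2/4+2^p\chi\|\mathbf n_f\|^p .$$
In the second case $\|\mathbf e_{f+1}\|\le\mu\|\mathbf e_f\|+\|\mathbf n_f\|$, so
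$$l_{f+1}^2\le U_f/4,\qquad U_{f+1}\le U_f/4+2^p\chi\|\mathbf n_f\|^p .$$
In both cases $V_{f+1}\le V_f/2+1+2^p\chi\|\mathbf n_f\|^p$. Hence $\sup_f\mathsf E\|\mathbf x^j_{fN}-\bar{\boldsymbol\zeta}_f\|^2<\infty$.

We have $K\le c\,\mu^{p/(p-2)}$, with $c$ depending only on $p$, and $\log\mu=N(a_j+o(1))$. The $K^m+1$ symbols thus need at most $N(ma_jp/(p-2)+o(1))$ bits. Let $\mathbf m_f$ collect the symbols of all blocks in the group. For large $p$, and then all large $N$, it needs at most $R'N$ bits.

At time $t\in[fN,(f+1)N)$, the estimator knows $\bar{\boldsymbol\zeta}_g$ for $g=f-\Delta_f$. It outputs $\mathbf A_j^{t-gN}\bar{\boldsymbol\zeta}_g$. Choose $\alpha'\in(2a,\alpha)$. The delay is independent of the process, so given $\Delta_f=d$ the mean-square error is at most $c\,2^{\alpha'N(d+1)}$. Summing against (6) gives a bound independent of $t$. ∎

## Appendix D: Proof of Proposition 1

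On this channel $\Lambda_\infty=2$, and a reception occurs exactly in state 2. Under $Q_\theta$, state 2 is always followed by state 1. State 1 repeats with probability $y=2^{\Lambda(\theta)}/4$. Therefore
$$g(\theta):=Q_\theta(\gamma_3=1\mid\gamma_0=1)=y(1-y).$$
Choose $\theta_1>\theta_2>0$ with $y=1/2$ and $y=1/3$, respectively. Then $g_1:=g(\theta_1)=1/4$ and $g_2:=g(\theta_2)=2/9$. Put $a_j=\psi(\theta_j)/2$ and $r_j=\Lambda'(\theta_j)$, so that $B_j=ka_j/r_j$.

*The scheme.* Use two binary codes with a common frame length. In each slot, the first code emits words $\mathbf c_t$ and $\mathbf c'_t$ of $b_1$ and $b_3$ bits. The second emits words $\mathbf e_t$ and $\mathbf e'_t$ of $b_2-2b_3$ and $b_3$ bits. With $\mathbf e'_t=0$ for $t<0$, send
$$Z_t=(\mathbf c_t,\ \mathbf e_t,\ \mathbf e'_t,\ \mathbf e'_{t-3}\oplus\mathbf c'_t).$$
This packet has $b_1+b_2$ bits.

Let $Y(\sigma)$ count the pairs $\{t-3,t\}\subset\sigma$ in a window. Each such pair reveals $\mathbf c'_t$, so the first decoder obtains $\nu_1=b_1|\sigma|+b_3Y$ bits. Once the first stream is known, $\mathbf e'_t$ is revealed by a reception at $t$ or at $t+3$. The second decoder then obtains $\nu_2\ge b_2|\sigma|-b_3Y-3b_3$ bits.

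*The exponents.* Apply the Perron–Frobenius theorem to the chain of admissible triples of consecutive states. It gives
$$\mathsf E[2^{-\theta|S|-\eta Y(S)}\mid h_s=i]\le c\,2^{-T\Lambda(\theta,\eta)},$$
where $2^{-\Lambda(\theta,\eta)}$ is a simple Perron root. First-order perturbation gives
$$\Lambda(\theta,\eta)=\Lambda(\theta)+\eta\,\Lambda'(\theta)g(\theta)+O(\eta^2).$$

For small $\tau>0$, take
$$b_3=\tau k,\qquad b_1=B_1-(g_1-0.01)\tau k,\qquad b_2=B_2+(g_2+0.01)\tau k .$$
Use Lemma 4 with $\omega=\theta_j/b_j$, which is at most 1 for large $k$. With the plus sign for $j=1$ and the minus sign for $j=2$,
$$\Lambda\Big(\theta_j,\pm\frac{\theta_jb_3}{b_j}\Big)-\frac{\theta_jka_j}{b_j}-2a_j=0.01\,\tau\,\frac{\theta_jr_jk}{b_j}+O(\tau^2).$$
These expressions do not depend on $k$, and they are positive for a fixed small $\tau$. They remain positive for large $k$ when the $b_i$ are rounded to integers and the code rates are taken slightly above $ka_j$. The two codes therefore have ambiguity exponents $\alpha_1>2a_1$ and $\alpha_2\in(2a_2,\alpha_1)$.

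*Successive decoding.* At time $fN$, decode the first stream, with delay $d'$. Decode the second stream from the packets before slot $(f-d')N$, with a further delay $d''$. Positive values of these delays require ambiguity on two disjoint windows. By the Markov property, the pair $(d',d'')$ has probability at most $c\,2^{-N(\alpha_1d'+\alpha_2d'')}$.

The total delay of the second stream thus satisfies (6) with exponent $\alpha_2$. Lemma 5 now gives stability with
$$B=b_1+b_2=B^*-\Big(\frac1{36}-\frac1{50}\Big)\tau k+O(1).$$
Since $B^*$ is proportional to $k$, the claim follows. ∎
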